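\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{Overlap Balance in Couple-Randomized Trials:\\ A Proof by Equality in Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the overlap balance theorem of Hait (2026). The theorem says that an additive treatment effect can be averaged over a target population of couples exactly when every component of the trial's support graph has the same target mass among wives as among husbands. The earlier arguments known to us solve the equations supplied by the trial, using spanning trees, paths, or a basis of a null space. We leave these equations unsolved. Under balance, any change of parameters that the trial cannot detect adds one random variable to the wife's term and subtracts an identically distributed variable from the husband's term. The average therefore stays the same. The argument applies without further work to continuous profiles, where the component sum used in earlier proofs gives the wrong answer. We also prove the companion cycle criterion for interactions without a spanning forest.
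\end{abstract}

\section{Introduction}

A trial that randomizes couples often enrolls only some combinations of partner traits. For example, it may require at least one spouse to have diabetes. The population that will receive the program contains other combinations as well. Its average effect then depends on couple types that the trial never observed.

Additivity can fill this gap. Suppose the effect in a couple is the sum of a term for the wife's profile and a term for the husband's profile. Draw a graph on the profiles, with an edge for each couple type observed in both arms. \citet[Theorem~1]{hait2026} showed that the population average is identified if and only if each connected component of this graph is balanced. Here balanced means that the component holds the same share of the target's wives as of its husbands.

The original proof first finds all parameter values that fit the trial and then computes the average for each of them. The first task can be skipped. Balance says that certain sets are equally likely to contain a random wife's profile and a random husband's profile. These sets are exactly the ones needed to compare two distribution functions, and that comparison proves the theorem.

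\section{Literature Review}

The role of connectedness in additive two-way models is classical. It goes back to the theory of block designs \citep{bose1947} and is part of the standard treatment of tables with empty cells \citep{searle1971}. \citet{birkes1976} gave algorithms that find estimable contrasts from the pattern of filled cells. The balance theorem is a form of this estimability theory, applied to the transport of treatment effects.

We know three ways to prove it. \citet{hait2026} fixes a root in each component and solves outward along a spanning tree, which leaves one free shift per component. A second way recovers a cell effect from an alternating sum along a path. \citet{chen2024} develop this into estimators based on network flows. To reach a population average, one must also pair the wife and husband masses within components. The third way is the shortest of the three. It computes the null space of the incidence matrix, which has one basis vector per component \citep[Chapter~8]{godsil2001}, and checks that the target weights are orthogonal to that basis.

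The tools we use are also old. Passing from an invariant function to its invariant level sets is routine in ergodic theory \citep[Chapter~1]{walters1982}. Events that can be read from either of two dependent variables appear in the common information of \citet{gacs1973}. The absence of nontrivial such events is the measurable separability condition used for identification by \citet{florens2008}. \citet{dong2022} bound the extrapolation error of additive models with discrete or Gaussian features by spectral methods. Cycles have been used to detect interactions in other two-sided models as well \citep{crippa2026}. Our contribution is the use of level sets to shorten the route to the balance theorem.

\section{Objectives}

This study has three objectives. The first is to prove both directions of the balance theorem without solving for the parameters (Theorem~\ref{thm:balance}). The second is to show that the omitted step is really absent. We do this by applying the same proof to general profile spaces, where the formula produced by that step is false (Theorem~\ref{thm:general} and Section~\ref{sec:example}). The third is to give a short proof of the cycle criterion that accompanies the theorem (Proposition~\ref{prop:cycle}). All proofs are in the Appendix, and they rely on no result from the works cited above.

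\section{Notation and Assumptions}\label{sec:setup}

As in \citet{hait2026}, we fix one stratum of couple-level traits and one partner's outcome. Let $W$ and $H$ be the finite sets of wife and husband profiles. We treat them as disjoint and write $V=W\cup H$. Let $(X_w,X_h)$ be the profiles of a couple drawn from the target population. Probabilities and expectations refer to this draw. The distributions of $X_w$ and of $X_h$ are known.

Let $\tau(a,b)$ be the mean effect of treatment in couples with profiles $a\in W$ and $b\in H$. Let $S\subseteq W\times H$ contain the couple types that occur in both trial arms. We assume that treatment is randomized and that each type has the same mean effect in the trial and in the target. So the trial reveals $\tau$ on $S$. The support graph $G$ has vertex set $V$ and edge set $S$. A profile that lies on no edge forms a component by itself.

The estimand is $\Psi=E\,\tau(X_w,X_h)$. In the additive model, $\tau(a,b)=\alpha(a)+\beta(b)$ for unrestricted real functions $\alpha$ and $\beta$, so
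\begin{equation}\label{eq:psi}
\Psi=E\,\alpha(X_w)+E\,\beta(X_h).
\end{equation}
A parameter value is \emph{compatible} if it gives the true effects on $S$. A quantity is \emph{identified} if all compatible parameter values give it the same value.

\begin{remark}[Observed data]\label{rem:data}
This is the definition used in the original proof. When outcome means are unrestricted, it agrees with identification from the full distribution of the observed data. This remains so if some couple types occur in only one arm.
\end{remark}

\section{Identification}

We state the balance theorem first. We then turn to general profiles and to interactions.

\subsection{Finite profiles: balance}

\begin{theorem}[Overlap balance; \citealp{hait2026}]\label{thm:balance}
In the additive model, $\Psi$ is identified if and only if
\begin{equation}\label{eq:balance}
P(X_w\in K)=P(X_h\in K)\qquad\text{for every connected component $K$ of $G$.}
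\end{equation}
If \eqref{eq:balance} fails, the compatible values of $\Psi$ fill the real line.
\end{theorem}

The idea is to record a change of parameters as one function $u$ on all profiles, added on the wife side and subtracted on the husband side. If the trial cannot detect the change, then no edge leaves the set $\{u\le t\}$. Balance then says that $u(X_w)$ and $u(X_h)$ have the same distribution function. Table~\ref{tab:compare} lists the work that this observation replaces.

\begin{table}[t]
\centering
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{2.3cm}>{\raggedright\arraybackslash}p{6.2cm}>{\raggedright\arraybackslash}p{6.2cm}}
\toprule
Proof & Established first & Final step\\
\midrule
Spanning tree & The general solution, by propagation from a root in each component & Substitute it and collect the component shifts\\[3pt]
Paths & A telescoping formula for each effect within a component & Build a pairing within components and average over it\\[3pt]
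Null space & A basis of all undetectable changes & Expand in that basis and sum over components\\[3pt]
This paper & No edge leaves $\{u\le t\}$ & Equal distributions have equal means\\
\bottomrule
\end{tabular}
\caption{Four proofs that balance implies identification.}
\label{tab:compare}
\end{table}

\subsection{General profiles: the same argument}

Traits such as age need not be grouped. Let $W$ and $H$ be any measurable spaces, and let $V$ be their disjoint union. Let $Q$ be the trial distribution of the couple types supported in both arms. The parameters are now measurable functions for which $\alpha(X_w)$ and $\beta(X_h)$ are integrable. A parameter value is compatible if it gives the true effect for $Q$-almost every pair.

Call a measurable set $C\subseteq V$ \emph{sealed} if $1_C(a)=1_C(b)$ for $Q$-almost every $(a,b)$. In words, the trial never pairs a profile in $C$ with a profile outside $C$.

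\begin{theorem}[Balance for general profiles]\label{thm:general}
In the additive model, $\Psi$ is identified if and only if $P(X_w\in C)=P(X_h\in C)$ for every sealed set $C$. Otherwise the compatible values of $\Psi$ fill the real line.
\end{theorem}

With finitely many profiles, the sealed sets are the unions of components, and we recover Theorem~\ref{thm:balance}. The general statement needs no densities and no topology.

\subsection{Interactions: cycles}

We return to finite profiles. Let $\phi$ be a known function on $W\times H$, and suppose the joint target distribution is known. The alternating sum of $\phi$ around a cycle of $G$ adds and subtracts its values on successive edges.

\begin{proposition}[Cycle criterion; \citealp{hait2026}]\label{prop:cycle}
Suppose $\tau(a,b)=\alpha(a)+\beta(b)+\eta\,\phi(a,b)$ with $\eta$ unrestricted. Then $\eta$ is identified if and only if $\phi$ has a nonzero alternating sum around some cycle of $G$. If there is no such cycle, then $\phi(a,b)=f(a)+g(b)$ on $S$ for some $f$ and $g$. If \eqref{eq:balance} also holds, the compatible values of $\Psi$ are $\Psi_0+t\Delta$ for $t\in\mathbb R$, where $t$ is the candidate value of $\eta$ and
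\begin{align*}
\Psi_0&=E\{\alpha(X_w)+\beta(X_h)+\eta f(X_w)+\eta g(X_h)\},\\
\Delta&=E\{\phi(X_w,X_h)-f(X_w)-g(X_h)\}.
\end{align*}
The effects on $S$ determine $\Psi_0$, and neither $\Psi_0$ nor $\Delta$ depends on the choice of $f$ and $g$.
\end{proposition}

The proof examines a smallest set of edges on which $\phi$ fails to be additive. This is the familiar idea that the minimal dependent edge sets of a graph are its cycles \citep{whitney1935}.

\section{Worked Example: A Trial of Matching Partners}\label{sec:example}

In this example, the trial enrolls only couples whose two partners have the same trait value.

\paragraph{A binary trait.} Let the trait be diabetes, so that the supported types are 00 and 11. The graph has two components, and it is balanced when wives and husbands in the target have the same prevalence $q$. In that case $\Psi=(1-q)\tau_{00}+q\tau_{11}$. Now suppose the prevalences are 21.1\% and 26.7\%, the overall figures in \citet{hait2026}. Raise the term for wives with diabetes by $c$, and lower the term for husbands with diabetes by $c$. Both trial effects stay fixed, but $\Psi$ changes by $-0.056c$.

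\paragraph{A continuous trait.} Let $W$ and $H$ be copies of $[0,1]$, and let $Q$ be uniform on the diagonal. In the target, let $X_w$ be uniform on $[0,1]$ and $X_h$ be uniform on $[0,1/2]$. Each component is a single edge, so it has mass zero on both sides.

The tree and null-space proofs write the change in $\Psi$ as
\begin{equation}\label{eq:sum}
\sum_K c_K\{P(X_w\in K)-P(X_h\in K)\},
\end{equation}
where $c_K$ is the shift on component $K$. Here every term of \eqref{eq:sum} is zero. Yet adding $a$ to $\alpha(a)$ and subtracting $b$ from $\beta(b)$ preserves all trial effects and raises $\Psi$ by $1/2-1/4=1/4$. So \eqref{eq:sum} is false in this setting. Theorem~\ref{thm:general} gives the right conclusion. The profiles with trait value at most $1/2$ form a sealed set, with wife mass $1/2$ and husband mass $1$.

\section{Discussion}

Balance makes the two sides of an undetectable change equal in distribution. Once this is noticed, the proof needs no roots, trees, pairings, or bases. It uses only two facts: a set that no edge leaves is a union of components, and a distribution determines its mean.

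The size of the gain should be stated plainly. The earlier proofs were already short. Ours shares its opening subtraction with the null-space proof, and its counterexample for an unbalanced component is the usual shift. The simplification lies in the sufficiency direction, where we remove the description of all solutions and the computation \eqref{eq:sum}. On a finite graph this saves little space over a tightly written null-space proof. It does remove the one step that ties that proof to discrete profiles.

The argument also has limits. It shows that $\Psi$ is determined but gives no estimator, and the path and flow methods remain useful for that purpose. With continuous profiles, identification alone says nothing about the precision that a finite trial can reach. Future work could study when balance on sealed sets also permits stable estimation.

\section*{Statements}
\textbf{Data and code.} No data were analyzed and no code was used. The two prevalences in Section~\ref{sec:example} are quoted for illustration.

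\appendix
\section{Proofs}

\paragraph{Theorem~\ref{thm:balance}.}
Write any other parameter value as $(\alpha+u,\beta-u)$ with $u:V\to\mathbb R$. It is compatible exactly when $u(a)=u(b)$ on every edge, and it changes $\Psi$ by $E\,u(X_w)-E\,u(X_h)$.

For a compatible $u$ and any $t$, no edge leaves $\{u\le t\}$, so this set is a union of components. Under \eqref{eq:balance}, then, $P\{u(X_w)\le t\}=P\{u(X_h)\le t\}$. Equal distributions have equal means, so $\Psi$ does not change.

If a component $K$ violates \eqref{eq:balance}, the compatible choice $u=c\,1_K$ changes $\Psi$ by $c\{P(X_w\in K)-P(X_h\in K)\}$, which can be any real number. \qed

\paragraph{Theorem~\ref{thm:general}.}
Write another parameter value as $(\alpha+u,\beta-u)$, where $u$ is measurable and $u(X_w)$ and $u(X_h)$ are integrable. It is compatible exactly when $u(a)=u(b)$ for $Q$-almost every pair, and then each set $\{u\le t\}$ is sealed. If all sealed sets are balanced, $u(X_w)$ and $u(X_h)$ have the same distribution and hence the same mean, so $\Psi$ does not change. If a sealed set $C$ is unbalanced, $u=c\,1_C$ is bounded and compatible, and it moves $\Psi$ by any desired amount. \qed

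\paragraph{Proposition~\ref{prop:cycle}.}
A function of the form $f(a)+g(b)$ has alternating sum zero around every cycle, because the two edges at each vertex have opposite signs. So the alternating sum of $\tau$ is $\eta$ times that of $\phi$, and one nonzero sum for $\phi$ identifies $\eta$.

Suppose now that all alternating sums of $\phi$ vanish. We claim that $\phi$ has the form $f+g$ on $S$. If not, take a minimal $T\subseteq S$ on which it has no such form. No vertex lies on exactly one edge of $T$, since we could fit the other edges and then use that vertex's value to fit the last one. So the nonempty finite set $T$ contains a cycle. Choose an edge $e$ of this cycle, and fit $f+g$ to $\phi$ on $T\setminus\{e\}$. The residual $\phi-f-g$ has alternating sum zero around the cycle and vanishes on its other edges. It therefore vanishes on $e$ too, which contradicts the choice of $T$.

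With $\phi=f+g$ on $S$, the triple $(\alpha+(\eta-t)f,\ \beta+(\eta-t)g,\ t)$ is compatible for every $t$. So $\eta$ is not identified.

Finally, assume \eqref{eq:balance} and let $(\alpha',\beta',t)$ be any compatible triple. The additive functions $\alpha'+\beta'+t(f+g)$ and $\alpha+\beta+\eta(f+g)$ both equal $\tau$ on $S$. By Theorem~\ref{thm:balance}, they have the same target mean $\Psi_0$, and this mean depends only on the values of $\tau$ on $S$. Adding the mean of $t(\phi-f-g)$ shows that the triple has target effect $\Psi_0+t\Delta$. Theorem~\ref{thm:balance} also shows that the mean of $f+g$ depends only on the values of $\phi$ on $S$, so $\Delta$ is well defined. \qed

\paragraph{Remark~\ref{rem:data}.}
The observed distribution determines $\tau$ on $S$. Conversely, let $\tau'$ be any effect table that equals $\tau$ on $S$. In each cell outside $S$, at least one arm is never observed. If the treated arm is never observed, add $\tau'(a,b)-\tau(a,b)$ to the treated potential outcome in that cell. Otherwise subtract it from the control potential outcome. Make the same change in the trial and in the target. Randomization, transportability, and the observed distribution are all preserved, and the effect table becomes $\tau'$. \qed

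\end{document}
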